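# Universality of Hashing and Randomized Response under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-based local differential privacy (mLDP) puts no uniform limit on how well distant inputs can be told apart. Zhou et al. [2024] adopt it for kernel density estimation (KDE) because they find ordinary LDP too restrictive. Yet their mechanism, a locality-sensitive hash followed by generalized randomized response (LSH+GRR), also obeys a finite LDP bound. We show that, as far as nearby queries are concerned, every mLDP mechanism on every space can be put in this form. From one LSH+GRR report, any query point within privacy distance $r$ of the input draws an exact sample of the original mechanism with constant probability, although the user does not know the query. One variant is $2r$-LDP, which is optimal. Another adds an LDP bound and leaves the metric guarantee unchanged. None of these bounds depends on the dimension.

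For KDE with $n$ users, a kernel of bounded range and a constant budget at that range, LDP then matches every non-interactive mLDP protocol up to a constant factor and the sampling error. The budget $\varepsilon=O(\sqrt{\log n})$ suffices for the Euclidean distance, and $O(\log^{2/3}n)$ for the Manhattan distance. For the Manhattan distance we also prove that $\Omega(\sqrt{\log n})$ is necessary.

## 1 INTRODUCTION

Services that learn from their users often cannot be trusted with the users' raw data. Local differential privacy (LDP) [Duchi et al., 2013] addresses this by having each user randomize a report, so that any two inputs produce it with probabilities within a factor $e^\varepsilon$. Metric-based LDP (mLDP) [Chatzikokolakis et al., 2013, Alvim et al., 2018] replaces $\varepsilon$ by a distance $d_\chi(x,x')$. Nearby inputs stay protected, but the global bound is lost. The Laplace mechanism on $\mathbb R^m$, for example, is not $\varepsilon$-LDP for any $\varepsilon$.

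Zhou et al. [2024] use mLDP to estimate the kernel density

$$\mathrm{KDE}_{\mathcal D}(q)=\frac1n\sum_{x\in\mathcal D}k(x,q)$$

at query points $q$ that arrive after the reports. Their users apply locality-sensitive hash functions, rehash the values to a small range, and perturb them by generalized randomized response. This LSH+GRR mechanism has both a metric guarantee (their Theorem 1) and a global LDP bound (their Corollary 2).

In this paper, we ask whether that is special to their mechanism. KDE is mostly a local task, since the answer at $q$ is governed by the users near $q$. *Can every mLDP mechanism be replaced by an LDP mechanism, or even by LSH+GRR, without a nearby query noticing?*

For one query known in advance this is easy: users far from it pretend to be at it. The difficulty is to serve all queries with one report. Partitioning the space into cells loses a factor of the dimension, because a random partition of $\mathbb R^m$ needs cells of diameter $\Omega(mr)$ to keep each ball of radius $r$ intact with constant probability.

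### 1.1 MAIN CONTRIBUTIONS

We answer the question positively, with no assumption on the space or the mechanism. Each construction lets any query within privacy distance $r$ of the input extract an *exact* sample of the original mechanism with a probability that we call the *yield*.

| Result | LDP budget | Keeps $d_\chi$-mLDP | Yield at least |
|---|---|---|---|
| Theorem 1 (LSH+GRR) | $\min\{8r,\ 2r+\ln4\}$ | no | $1/11$ |
| Theorem 2 | $2r$ (optimal) | no | $\max\{1/(2e),\ 1-2e^{-r/2}\}$ |
| Corollary 1 | $O(r)$ | no | $1$ |
| Theorem 3 | any $\varepsilon>3r$ | yes | $1-(3r+2)/(\varepsilon+1)$ |

Our contributions are as follows.

- We define local simulation and give the constructions in the table. (Sections 2 and 3)
- We convert any non-interactive mLDP protocol for a kernel of bounded range into an LDP protocol of comparable error. For a constant metric budget at that range, the LDP budget is sublogarithmic in $n$. (Section 3)
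- We show that keeping the metric guarantee forces a loss of $2r/\varepsilon$ in yield. We also show that mLDP counts the users in a Hamming ball more accurately than LDP with any fixed budget. (Section 4)

### 1.2 RELATED WORK

**Private KDE and Range Counting.** Kernels with bounded random features, which include LSH kernels, reduce to private summation [Wagner et al., 2023, Wagner, 2025]. One fresh feature per user then gives error $O(n^{-1/2})$ under LDP with a constant budget. Our KDE theorem needs no such features, so it also covers the uniform, triangular and Epanechnikov kernels. Xiang et al. [2020] obtain gains from mLDP for range queries, whose ranges can span the whole domain.

**Simulation of Private Mechanisms.** Bassily and Smith [2015] and Feldman and Talwar [2021] compress LDP mechanisms by rejection sampling, and our tilted variant follows the latter in sampling the random seed itself. Liu et al. [2024] compress any mLDP mechanism exactly using a Poisson process, multiplying $d_\chi$ by a factor above two. Ghoukasian et al. [2025] give optimal private samplers for distributions close to a reference that the user knows. Bun et al. [2018] approximate bitwise randomized response by an LDP mechanism whose budget grows as $\sqrt m$. Borgs et al. [2018] extend a private mechanism from one subset to the whole space at twice the budget.

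Our results differ in three respects: (1) they create a dimension-free LDP bound that the original mechanism lacks; (2) they serve all balls at once, with the center known only to the decoder; (3) Theorems 2 and 3 lose no factor in the privacy parameters they preserve.

**Sampling with Side Information.** Our hash is a form of correlated sampling [Kleinberg and Tardos, 2002, Li and El Gamal, 2018]. Sending a short hash of a correlated sample to a decoder with side information is known from Braverman and Rao [2014] and from one-shot Wyner–Ziv coding [Phan and Khisti, 2025]. Those schemes have decoding errors and no privacy constraint. We arrange for the errors caused by privacy noise to become part of the target distribution.

**Linear Estimators and Lower Bounds.** Lemma 3 is an instance of the duality of Donoho and Liu [1991] and Polyanskiy and Wu [2019]. Our LDP lower bound follows the spectral method of Edmonds et al. [2020], and is related to the unbounded factorization norm of hypercube adjacency [Hambardzumyan et al., 2023]. Complex analysis has also been used to study linear estimators in population recovery [Polyanskiy et al., 2017].

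## 2 PRELIMINARIES

**Metric-based Local Differential Privacy.** Let $\mathcal X$ be any set, and let $d_\chi:\mathcal X\times\mathcal X\to[0,\infty)$ be symmetric. An example is $d_\chi=\mu d+\delta$ for a metric $d$. A mechanism $\mathcal M$ with outputs in a standard Borel space $\mathcal Y$ provides *$d_\chi$-mLDP* if

$$\Pr[\mathcal M(x)\in Y]\le e^{d_\chi(x,x')}\Pr[\mathcal M(x')\in Y]$$

for all $x,x'$ and all measurable $Y$. The case $d_\chi\equiv\varepsilon$ is $\varepsilon$-LDP. Public randomness counts as part of the output.

Let $\lambda$ be the law of $\mathcal M(x_0)$ for some fixed $x_0$. Each $\mathcal M(x)$ has a $\lambda$-density $p_x$ that is bounded above and away from zero. For $x$ in the ball $\mathcal B(q,r)=\{x:d_\chi(x,q)\le r\}$, we have

$$e^{-r}p_q\le p_x\le e^rp_q\qquad\lambda\text{-almost everywhere.}\tag{1}$$

On an alphabet of size $R$, *generalized randomized response* (GRR) with parameter $\gamma$ maps $v$ to $j$ with probability

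$$\frac{1+(e^\gamma-1)\mathbf 1[j=v]}{e^\gamma+R-1}.\tag{2}$$

**Local Simulation.** A decoder may return a failure symbol $\perp$. The *sub-density* of its output is the density of its law on $\mathcal Y$.

**Definition 1** (Local simulation). *A mechanism $\mathcal M'$ simulates $\mathcal M$ at radius $r$ with yield $a$ if, for every $q\in\mathcal X$, there is a randomized decoder $\mathrm{Dec}_q$ such that $\mathrm{Dec}_q(\mathcal M'(x))$ has sub-density $a\,p_x$ for all $x\in\mathcal B(q,r)$.*

The mechanism $\mathcal M'$ does not depend on $q$, and a yield can always be lowered by discarding outputs. If $\mathcal M'$ is $\varepsilon$-LDP and $a>0$, then $\mathcal M$ is $\varepsilon$-LDP on every ball. For the Laplace mechanism on the line with $d_\chi=|x-x'|$, the inputs $q\pm r$ therefore force

$$\varepsilon\ge2r.\tag{3}$$

**Kernel Density Estimation.** A kernel is any function $k:\mathcal X\times\mathcal X\to[0,1]$.

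**Definition 2** (KDE protocol). *In a protocol, $n\ge2$ users each send one report. Their mechanisms may differ and may depend on a shared public seed, and each must be private for every seed. The server may apply any estimator. The error is the supremum of $(\mathbb E[(\widehat{\mathrm{KDE}}_{\mathcal D}(q)-\mathrm{KDE}_{\mathcal D}(q))^2])^{1/2}$ over $\mathcal D\in\mathcal X^n$ and $q\in\mathcal X$.*

## 3 OUR ALGORITHM

Throughout this section, $\mathcal M$ is an arbitrary $d_\chi$-mLDP mechanism and $r>0$.

### 3.1 THE SIMULATION FRAMEWORK

**Overview.** Let $\Pi$ be a Poisson process on $\mathcal Y\times(0,\infty)$ with intensity $\lambda(dy)\,du$. The user hashes $x$ to the points of $\Pi$ under the graph of a multiple of $p_x$. By Eq. 1, a nearby query knows a band that contains this graph, so only the points in the band are in doubt.

A point of the band that is correctly identified has density proportional to $p_x-e^{-r}p_q$. A point selected by mistake has density proportional to $p_q$. The mistakes caused by GRR thus help to supply the missing part of $p_x$.

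**Report Construction.** We set

$$\tau=\frac1{1-e^{-2r}},\qquad R=\lceil3e^{2r}\rceil+1,\qquad\gamma=\ln(4e^{2r}-3).$$

> **Algorithm 1: Report construction for input $x$**
> 1. *Public randomness.* Draw $\Pi$, and give each point an independent uniform label in $\mathbb Z_R$.
> 2. *Hash.* Let $h(x)=\{(y,u)\in\Pi:u\le\tau p_x(y)\}$.
> 3. *Rehash.* Add the labels of the points of $h(x)$ modulo $R$.
> 4. *Perturb.* Apply GRR with parameter $\gamma$ to the sum, and report the result $z$.

The hash $h$ has collision probability $\exp(-\tau\|p_x-p_{x'}\|_1)$. It is therefore an LSH family for the distance $\|p_x-p_{x'}\|_1$.

**Query Processing.** The decoder uses constants $a$ and $\xi$ that depend only on $r$ and are given by Lemma 2.

> **Algorithm 2: Decoding at query $q$**
> 1. Let $v$ be $z$ minus the labels of all points with $u\le\tau e^{-r}p_q(y)$.
> 2. The *band* is the region $\tau e^{-r}p_q(y)<u\le\tau e^rp_q(y)$. If $v\ne0$ and exactly one point $(y,u)$ in the band has label $v$, return $y$.
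> 3. Otherwise, return a fresh sample of $\mathcal M(q)$ with probability $\xi/(1-a+\xi)$, and $\perp$ with the remaining probability.

**A Tilted Variant.** For sharper bounds, we let the user choose $\Pi$. Define

$$W(x)=\inf\{u/p_x(y):(y,u)\in\Pi\},$$

and fix a function $\phi:(0,\infty)\to[1,e^\varepsilon]$. The mechanism $\mathcal M_\phi$ privately draws copies of $\Pi$ and accepts each with probability $e^{-\varepsilon}\phi(W(x))$. It reports only the first accepted copy.

### 3.2 THEORETICAL ANALYSIS

All proofs are in Appendix B.

**Privacy Analysis.** The variable $W(x)$ has the same law for every $x$. Normalizing the tilted law therefore costs no privacy.

**Lemma 1.** *Algorithm 1 provides $\gamma$-LDP, and $\mathcal M_\phi$ provides $\varepsilon$-LDP. If $s\mapsto\ln\phi(e^s)$ is 1-Lipschitz, then $\mathcal M_\phi$ also provides $d_\chi$-mLDP.*

**Simulation Analysis.** We first describe the decoder's output for both near and far inputs.

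**Lemma 2.** *There are $a\in[1/11,1]$ and $\xi\ge e^{-r}/110$, depending only on $r$, such that Step 2 of Algorithm 2 has sub-density $a\,p_x-\xi p_q$ for every $x\in\mathcal B(q,r)$. For arbitrary $x\in\mathcal X$, the output of Algorithm 2 has sub-density at most $p_x+2p_q$.*

Step 3 adds the missing $\xi p_q$, which gives the universality of LSH+GRR.

**Theorem 1.** *The LSH+GRR mechanism of Algorithm 1 provides $\min\{8r,2r+\ln4\}$-LDP and simulates $\mathcal M$ at radius $r$ with yield at least $1/11$.*

Zhou et al. [2024] allow the metric guarantee to fail for a small fraction of public seeds. Our proof uses Eq. 1 only for the pair $(x,q)$ at hand. Suppose each seed has finitely many outputs and Eq. 1 holds with probability $1-\eta$ over the seed. Applying Algorithm 1 seed by seed still gives pure LDP, and the decoded output is within total variation distance $\eta$ of the ideal one.

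The tilted variant meets the lower bound in Eq. 3 exactly.

**Theorem 2.** *For a suitable $\phi$, the mechanism $\mathcal M_\phi$ provides $2r$-LDP and simulates $\mathcal M$ at radius $r$ with yield at least $\max\{1/(2e),\,1-2e^{-r/2}\}$.*

Failures can be removed at the price of a constant factor in the budget.

**Corollary 1.** *There is one $O(r)$-LDP mechanism of which $\mathcal M$ is an exact post-processing on every ball of radius $r$.*

We can also have both privacy guarantees at once, with $d_\chi$ unchanged.

**Theorem 3.** *For every $\varepsilon>0$, there is a $\phi$ such that $\mathcal M_\phi$ provides both $d_\chi$-mLDP and $\varepsilon$-LDP. It simulates $\mathcal M$ at every radius $r<\varepsilon/3$ with yield at least*

$$\max\Big\{\frac1{3e}\Big(1-\frac{3r}\varepsilon\Big),\ 1-\frac{3r+2}{\varepsilon+1}\Big\}.$$

**Approximation Analysis.** KDE needs two more steps. First, we reduce an arbitrary protocol to an average of scores.

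**Lemma 3.** *Suppose a $d_\chi$-mLDP protocol has error $\alpha$, and let $\alpha'=\alpha+1/(2\sqrt n)$. There are a $d_\chi$-mLDP mechanism $\mathcal M$ and functions $g_q$ such that, for all $x$ and $q$,*

$$|\mathbb E\,g_q(\mathcal M(x))-k(x,q)|\le2\alpha',\qquad\mathbb E\,g_q(\mathcal M(x))^2\le80\,n\alpha'^2.$$

Second, users outside the simulated ball may bias this average. We suppress them with a second LSH+GRR report, which rehashes 2-stable hash values [Datar et al., 2004] by a linear code. From now on, $\mathcal X\subseteq\mathbb R^m$. We put $\kappa=1$ if $d$ is the Euclidean distance and $\kappa=2$ if it is the Manhattan distance.

**Lemma 4.** *Let $\omega>0$, $\beta\in(0,1)$ and $s\in\{1,2,\dots\}$. There is an $O(s)$-LDP report from which any $q$ can compute a score in $[-2,2]$ whose mean $w(x,q)\in[-1,1]$ satisfies*

$$|w(x,q)-1|\le\beta\ \text{ if }d(x,q)\le\omega,\qquad|w(x,q)|\le\beta\ \text{ if }d(x,q)\ge\omega',$$

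*where $\omega\le\omega'=O\big(\omega(1+\ln(1/\beta)/s)^\kappa\big)$.*

Balancing the budgets of the two reports gives our result for KDE.

**Theorem 4.** *Let $k(x,q)\le n^{-1/2}$ whenever $d(x,q)>\omega$. Let $d_\chi=\mu d+\delta$ with $\mu>0$ and $\delta\ge0$, and put $\rho=\mu\omega$. If some $d_\chi$-mLDP protocol has error $\alpha$, then some $\varepsilon$-LDP protocol has error $O(\alpha+n^{-1/2})$, where*

$$\varepsilon=\begin{cases}O\big(1+\delta+\rho+\sqrt{\rho\log n}\big)&\text{for the Euclidean distance,}\\[2pt]O\big(1+\delta+\rho+\rho^{1/3}\log^{2/3}n\big)&\text{for the Manhattan distance.}\end{cases}$$

*Each user sends two LSH+GRR reports, and all hidden constants are absolute.*

**Complexity Analysis.** A report of Algorithm 1 has $O(1+r)$ bits. In expectation, the user handles $\tau$ points and the decoder handles $\tau e^r$. Locating these points in a shared process can be expensive when $\mathcal Y$ is large, and we make no claim of polynomial running time. The tilted variant reports a whole point process, so its guarantees are existence results.

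## 4 LOWER BOUNDS

**Yield vs. Privacy.** The loss of order $r/\varepsilon$ in Theorem 3 cannot be avoided, even for bitwise randomized response. Let $d_H$ denote the Hamming distance.

**Theorem 5.** *Fix $\varepsilon\ge2r>0$ and an integer $t\ge1$, and let $\gamma=r/t$. Let $\mathcal M$ apply binary GRR with parameter $\gamma$ to every bit of $x\in\{0,1\}^m$, and let $d_\chi=\gamma d_H$. If a mechanism provides both $d_\chi$-mLDP and $\varepsilon$-LDP and simulates $\mathcal M$ at radius $r$ with yield $a$, then*

$$a\le\frac{\varepsilon-2r+\gamma}{\varepsilon-\gamma}+o(1)\qquad\text{as }m\to\infty.$$

Letting $t\to\infty$, no general construction has yield above $1-2r/\varepsilon$. In particular, Theorem 2 cannot be strengthened to keep the metric guarantee.

**mLDP vs. LDP.** One might hope to remove the dependence on $n$ from Theorem 4. For the Manhattan distance this is impossible, because the information that mLDP releases about distant users helps the server to cancel their contributions.

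**Theorem 6.** *Let $\mathcal X=\{0,1\}^m$ and $k(x,q)=\mathbf 1[d_H(x,q)\le t]$ for an integer $t\ge1$.*

*(a) For every $m$ and $\mu>0$, an unbiased $\mu d_H$-mLDP protocol has error at most $(t+1)\coth^{t+3}(\mu/4)/\sqrt n$.*

*(b) Let $N=\lfloor\log_9n\rfloor-1\ge t$, and let $m$ be large enough in terms of $n$. Every $\varepsilon$-LDP protocol has error at least*

$$\frac1{\sqrt n}\Big(\frac{(N/t)^t}{48\,e^{\varepsilon/2}}-\frac12\Big).$$

For fixed $t$, $\mu$ and $\varepsilon$, the error is thus $O(1/\sqrt n)$ under mLDP and $\Omega(\log^tn/\sqrt n)$ under LDP. Letting $t$ grow gives a bound on the budget.

**Corollary 2.** *Fix $\rho>0$, and let $t=\lfloor\sqrt{\rho N}/4\rfloor$ and $\mu=\rho/t$. For large $n$ and $m$, the kernel of Theorem 6 has a $\mu d_H$-mLDP protocol with error at most $\alpha$, where $n^{-1/2}\le\alpha\le n^{-1/2+o(1)}$, while every $t$-LDP protocol has error at least $e^{t/2}\alpha$. Hence Theorem 4 requires $\varepsilon=\Omega(\sqrt{\rho\log n})$ for the Manhattan distance.*

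## 5 CONCLUSION

We have shown that, for queries near the input, every mLDP mechanism can be simulated exactly under ordinary LDP with constant yield. A single LSH+GRR report suffices, and the best possible budget at radius $r$ is $2r$. For KDE with a kernel of bounded range, the metric relaxation is worth at most a sublogarithmic increase in a constant budget. For the Manhattan distance, an unbounded increase is necessary.

Our results have three limitations. The constructions are not computationally efficient in general. The exponent of $\log n$ is determined only to lie in $[1/2,2/3]$ for the Manhattan distance, and we have no lower bound for the Euclidean distance. Finally, Theorems 1–3 hold on every space, but Theorem 4 uses the geometry to suppress distant users. We do not know whether it extends to all metrics.

## References

M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and A. Pazii. Local differential privacy on metric spaces: Optimizing the trade-off with utility. In *CSF*, 2018.

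R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

M. Braverman and A. Rao. Information equals amortized communication. *IEEE Transactions on Information Theory*, 2014.

M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SCG*, 2004.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *The Annals of Statistics*, 1991.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

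A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. In *ICML*, 2021.

H. Ghoukasian, B. Lee, and S. Asoodeh. Locally optimal private sampling: Beyond the global minimax. arXiv:2510.09485, 2025.

L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 2023.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 2002.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

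Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. In *NeurIPS*, 2024.

B. Phan and A. Khisti. Channel simulation and distributed compression with ensemble rejection sampling. arXiv:2510.05552, 2025.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

T. Wagner. Learning from end user data with shuffled differential privacy over kernel densities. In *ICLR*, 2025.

T. Wagner, Y. Naamad, and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. In *ICML*, 2023.

Z. Xiang, B. Ding, X. He, and J. Zhou. Linear and range counting under metric-based local differential privacy. In *ISIT*, 2020.

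Y. Zhou, Y. Wang, L. Teng, Q. Huang, and C. Chen. Approximate kernel density estimation under metric-based local differential privacy. In *UAI*, PMLR 244:4250–4270, 2024.

## A NOTATION TABLE

| Symbol | Description |
|---|---|
| $\mathcal M$, $p_x$ | Mechanism to be simulated, and the density of $\mathcal M(x)$ |
| $d_\chi$, $\varepsilon$ | Metric privacy bound and LDP budget |
| $\mathcal B(q,r)$ | Inputs within privacy distance $r$ of $q$ |
| $\Pi$, $W(x)$ | Poisson process, and the infimum of $u/p_x(y)$ over its points |
| $\tau$, $R$, $\gamma$ | Hash scale, rehash range and GRR parameter |
| $\omega$, $\rho$ | Range of the kernel, and the budget $\mu\omega$ at that range |

## B MISSING PROOFS

We use the following standard facts.

> **Proposition 1** [Last and Penrose, 2017]. *Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$.*
>
> *(i) Its restrictions to disjoint sets are independent. If $\nu(U)<\infty$, the probability that $U$ contains exactly one point, located in $d\theta$, is $e^{-\nu(U)}\nu(d\theta)$.*
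>
> *(ii) (Mecke) For measurable $f\ge0$, we have $\mathbb E\sum_{\theta\in\Pi}f(\theta,\Pi)=\int\mathbb E f(\theta,\Pi\cup\{\theta\})\,\nu(d\theta)$.*
>
> *(iii) A measurable image of $\Pi$ is a Poisson process with the image intensity. Independent marking gives a Poisson process with the product intensity.*

### B.1 PROOF OF LEMMA 1

*Proof.* In Algorithm 1, the public randomness is independent of $x$, and Eq. 2 is $\gamma$-LDP for each of its values.

The region $\{u\le w\,p_x(y)\}$ has intensity $w$, so $\Pr[W(x)>w]=e^{-w}$. Relative to the law of $\Pi$, the output of $\mathcal M_\phi(x)$ therefore has density

$$\frac{\phi(W(x))}Z,\qquad Z=\int_0^\infty\phi(w)e^{-w}\,dw,\tag{4}$$

where $Z$ does not depend on $x$. This gives $\varepsilon$-LDP. Since $p_x/p_{x'}$ lies within a factor $e^{d_\chi(x,x')}$ of one, almost surely $|\ln W(x)-\ln W(x')|\le d_\chi(x,x')$. The last claim follows. $\square$

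### B.2 PROOFS OF LEMMA 2 AND THEOREM 1

*Proof of Lemma 2.* Over $y$, the band has height $\tau(e^r-e^{-r})p_q(y)=e^rp_q(y)$, so its intensity is $e^r$.

*Near inputs.* Let $x\in\mathcal B(q,r)$. By Eq. 1, $h(x)$ contains all points below the band and none above it. Let $\Sigma$ be the sum of the labels of the points of $h(x)$ in the band. GRR commutes with shifts, so $v$ is distributed as GRR applied to $\Sigma$. The number of points contributing to $\Sigma$ is Poisson with mean $\tau(1-e^{-r})\le1$, whatever $x$ is.

Fix $j\ne0$, and let $\Sigma'$ be the contribution to $\Sigma$ of the points whose label is not $j$. It is independent of the points with label $j$, and its law depends only on $r$ and $j$. Put $P_0=\Pr[\Sigma'=0]$ and $P_1=\Pr[\Sigma'=j]$. The event $\Sigma'=j$ needs at least two points. Given all their labels but one, it has probability at most $1/(R-1)$. Hence

$$P_0\ge e^{-1}>0.367,\qquad e^{2r}P_1\le\frac{1-2/e}3<0.089.\tag{5}$$

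Suppose the band has exactly one point $(y,u)$ with label $j$. Then $\Sigma=j$ has probability $P_0$ if $u\le\tau p_x(y)$, and $P_1$ otherwise. By Proposition 1(i) and Eq. 2, integrating over $u$ shows that the sub-density of returning $y$ with $v=j$ is

$$\frac{e^{-e^r/R}}{R(e^\gamma+R-1)}\Big[e^rp_q\big(1+(e^\gamma-1)P_1\big)+\tau(p_x-e^{-r}p_q)(e^\gamma-1)(P_0-P_1)\Big].$$

Since $e^\gamma-1=4(e^{2r}-1)=4e^{2r}/\tau$, this equals

$$c\Big[(P_0-P_1)\,p_x-\big(P_0-\tfrac14-e^{2r}P_1\big)e^{-r}p_q\Big],\qquad c=\frac{4e^{2r}e^{-e^r/R}}{R(4e^{2r}+R-4)}.$$

Summing over the $R-1$ values of $j$ defines $a$ and $\xi$. We have $\max\{5,3e^{2r}\}\le R\le3e^{2r}+2$, so

$$1\ge(R-1)c\ge\tfrac45\cdot\tfrac47\cdot e^{-1/3}>0.3275.$$

With Eq. 5, this gives $1\ge a\ge0.3275\cdot0.278>1/11$ and $e^r\xi\ge0.3275\cdot0.028>1/110$.

*Arbitrary inputs.* Step 2 returns $y$ only if a point $(y,u)$ in the band has label $v$. By Proposition 1(ii), its sub-density is at most the integral over $u$ of the probability that a point added at $(y,u)$, with a uniform label, has label $v$.

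If $u>\tau p_x(y)$, the added point does not affect $v$, so this probability is $1/R$. Such $u$ contribute at most $e^rp_q/R\le p_q$. The remaining $u$ form an interval of length $\tau(p'-e^{-r}p_q)_+$, where $p'=\min\{p_x,e^rp_q\}$. This length is at most $\tau(1-e^{-2r})p'\le p_x$. Finally, Step 3 adds at most $p_q$. $\square$

*Proof of Theorem 1.* For $x\in\mathcal B(q,r)$, Step 3 is reached with probability $1-a+\xi$. It therefore adds exactly $\xi p_q$, and the output has sub-density $a\,p_x$. Privacy follows from Lemma 1 and $4e^{2r}-3\le\min\{e^{8r},4e^{2r}\}$. $\square$

### B.3 PROOF OF THEOREM 2

*Proof.* The decoder sorts the points by the value $u/p_q(y)$. Write $S_1<S_2<\cdots$ for these values and $Y_1,Y_2,\dots$ for the corresponding $y$'s. By Proposition 1(iii), under the untilted law the $S_i$ form a unit-rate Poisson process, and the $Y_i$ are independent of it and i.i.d. with density $p_q$. For $x\in\mathcal B(q,r)$,

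$$W(x)=\min_i\frac{S_i}{L(Y_i)},\qquad L=\frac{p_x}{p_q}\in[e^{-r},e^r].\tag{6}$$

Put $w_j=e^{-3r/2-4rj}$ for $j\ge0$. Let $\phi=e^{2r}$ on the intervals $[w_je^{-2r},w_j)$, and $\phi=1$ elsewhere. The decoder returns $Y_1$ if, for some $j$,

$$w_je^{-r}\le S_1<w_je^r\le S_2.$$

These events are disjoint. On the $j$-th event, the terms with $i\ge2$ in Eq. 6 are at least $w_j$, and the first term lies in $[w_je^{-2r},w_je^{2r})$. So $\phi(W(x))$ equals $e^{2r}$ if $S_1<w_jL(Y_1)$, and equals 1 otherwise. By Eq. 4 and Proposition 1(i), this event contributes the sub-density

$$\frac{e^{-w_je^r}}Z\,w_j\Big[(e^r-e^{-r})+(e^{2r}-1)(L-e^{-r})\Big]p_q=\frac{e^{-w_je^r}}Z\,w_j(e^{2r}-1)\,p_x.$$

The simulation is therefore exact.

To bound the yield, let $\sigma=(e^{2r}-1)\sum_jw_j=e^{r/2}/(1+e^{-2r})$ and $\theta=e^{-r/2}$. Then $Z\le1+(1-e^{-2r})\sigma$ and $w_je^r\le\theta$. The yield is at least

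$$\frac{e^{-\theta}\sigma}{1+(1-e^{-2r})\sigma}=\frac{e^{-\theta}}{\theta(1+e^{-2r})+1-e^{-2r}}\ge\frac{e^{-\theta}}{1+\theta}\ge\max\Big\{\frac1{2e},\,1-2\theta\Big\}.$$

Privacy follows from Lemma 1. $\square$

### B.4 PROOF OF COROLLARY 1

*Proof.* The user sends the report of Algorithm 1 and an independent second report that simulates $\mathcal M$ with yield $a'=(1-a)/(1-a+\xi)$. The decoder runs Steps 1 and 2 of Algorithm 2, and decodes the second report if they fail. By Lemma 2, the sub-density so far is

$$a\,p_x-\xi p_q+(1-a+\xi)a'p_x=p_x-\xi p_q.$$

If both attempts fail, which has probability $\xi$, the decoder returns a sample of $\mathcal M(q)$. The output then has density $p_x$.

It remains to supply the second report. Since $1-a+\xi$ is a probability, $a'\le1-\xi\le1-e^{-r}/110$. For $r\ge1$, use Theorem 2 at radius $2r+2\ln220$. For $r<1$, use 30 independent reports from Theorem 2 at radius $r$, since $(1-1/(2e))^{30}<e^{-1}/110$. In both cases the total budget is $O(r)$. $\square$

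### B.5 PROOF OF THEOREM 3

*Proof.* Let $\phi(w)=1$ for $w\ge1$, and $\ln\phi(w)=\mathrm{dist}(\ln w,2\varepsilon\mathbb Z)$ for $w<1$. Lemma 1 gives both privacy guarantees.

Put $w_j=e^{-2\varepsilon j}$ for $j\ge0$. Then $\phi(w)=w_j/w$ on $[w_je^{-\varepsilon},w_j]$, and $\phi(w)=w/w_{j+1}$ on $[w_{j+1},w_je^{-\varepsilon}]$. Hence

$$Z\le e^{-1}+\sum_j\Big(\varepsilon w_j+\frac{w_j-w_{j+1}}2\Big)\le1+\varepsilon\sum_jw_j.$$

In the notation of Eq. 6, the decoder returns $Y_1$ if $S_2\ge e^{2r}S_1$ and $w_je^{r-\varepsilon}\le S_1\le w_je^{-2r}$ for some $j$. In that case $W(x)=S_1/L(Y_1)$ lies in $[w_je^{-\varepsilon},w_j]$, so $\phi(W(x))=w_jL(Y_1)/S_1$. The sub-density is

$$\frac{p_x}Z\sum_jw_j\int_{w_je^{r-\varepsilon}}^{w_je^{-2r}}\exp(-e^{2r}s)\,\frac{ds}s=\frac{p_x}Z\sum_jw_j\int_0^{\varepsilon-3r}\exp(-w_je^{-v})\,dv,$$

which is a multiple of $p_x$ by a factor independent of $x$.

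Each integrand on the right is at least $\max\{1/e,\,1-e^{-v}\}$. Each integral is thus at least $I=\max\{(\varepsilon-3r)/e,\ \varepsilon-3r-1\}$. Since $\sum_jw_j=1/(1-e^{-2\varepsilon})$, the yield is at least

$$\frac I{\varepsilon+1-e^{-2\varepsilon}}\ge\frac I{\min\{3\varepsilon,\varepsilon+1\}}.\qquad\square$$

### B.6 PROOF OF LEMMA 3

The *pooled mechanism* $\mathcal M$ of a protocol draws a fresh seed and a uniform user index, runs that user's mechanism, and outputs the seed, the index and the report. It inherits the privacy guarantee of the protocol.

Fix $q$. For finitely supported distributions $P,P'$ on $\mathcal X$, let $K_P=\mathbb E_{x\sim P}k(x,q)$ and $p_P=\mathbb E_{x\sim P}\,p_x$. Let $\chi^2(P',P)=\int(p_{P'}-p_P)^2/p_P\,d\lambda$.

> **Proposition 2** (Le Cam's two-point bound). *If the protocol has error $\alpha$ and $\chi^2(P',P)\le1/(4n)$, then $|K_P-K_{P'}|\le3\alpha'$, where $\alpha'=\alpha+1/(2\sqrt n)$.*

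*Proof.* On i.i.d. data from $P$, the protocol estimates $K_P$ with root mean squared error at most $\alpha'$, and likewise for $P'$. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ is subadditive over independent reports and is at most $\chi^2$. Conditioning on the seed shows that it is at most $n\chi^2(P',P)\le1/4$ for the two transcripts. Their total variation distance is therefore at most $1/2$.

For any estimate, the two squared errors sum to at least $(K_P-K_{P'})^2/2$. Integrating against the minimum of the two transcript laws gives $2\alpha'^2\ge(K_P-K_{P'})^2/4$. $\square$

*Proof of Lemma 3.* First restrict $P,P'$ to a finite subset of $\mathcal X$. For $g\in L_2(\lambda)$, define

$$F(g;P,P')=K_{P'}-K_P-\int g\,(p_{P'}-p_P)\,d\lambda+\frac{\mathrm{sd}_P(g)}{2\sqrt n},$$

where $\mathrm{sd}_P$ is the standard deviation under $p_P$. The function $F$ is continuous, convex in $g$, and concave in $(P,P')$, which ranges over a compact convex set. Under these conditions, $\inf_g$ and $\sup_{P,P'}$ commute [Sion, 1958].

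If $\chi^2(P',P)>1/(4n)$, large multiples of $g=p_{P'}/p_P-1$ drive $F$ to $-\infty$. Otherwise, $g=0$ gives $F\le3\alpha'$ by Proposition 2. Hence a single $g$ satisfies $F\le4\alpha'$ for all $P,P'$.

Take $P$ and $P'$ to be point masses. Equal ones give $\mathrm{sd}_x(g)\le8\alpha'\sqrt n$. Distinct ones show that the biases at any two inputs differ by at most $4\alpha'$. After adding a constant to $g$,

$$\Big|\int g\,p_x\,d\lambda-k(x,q)\Big|\le2\alpha',\qquad\mathrm{sd}_x(g)\le8\alpha'\sqrt n.\tag{7}$$

For each $x$, Eq. 7 defines a closed, bounded, convex subset of $L_2(\lambda)$, because $p_x$ is bounded above and away from zero. These sets are weakly compact and their finite intersections are nonempty, so they have a common element $g_q$. Finally, $1+2\alpha'\le4\alpha'\sqrt n$, so the second moment is at most $(64+16)n\alpha'^2$. $\square$

### B.7 PROOF OF LEMMA 4

*Proof.* We first treat the Euclidean distance. Let $Q=521$, which is prime. Let $\Lambda=1+\ln(1/\beta)/s$, so that $e^{-s\Lambda}\le\beta/2$.

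*The code.* Fix $H\in\mathbb F_Q^{2s\times4s}$ such that $c^\top H$ has more than $s$ nonzero entries for every $c\ne0$. It exists because a uniform matrix fails with probability at most $Q^{2s}\binom{4s}sQ^{-3s}<1$.

Let $\mathcal E\subseteq\mathbb F_Q^{4s}$ consist of the vectors with at most $s$ entries outside $\{0,\pm1\}$. Then $|\mathcal E|\le\binom{4s}s3^{3s}Q^s\le(256Q)^s\le Q^{2s}/2$. Put $\theta=|H\mathcal E|/Q^{2s}\le1/2$, and define on $\mathbb F_Q^{2s}$

$$\Gamma(v)=\frac{\mathbf 1[v\in H\mathcal E]-\theta}{1-\theta}.$$

This function takes values in $[-1,1]$, has mean zero, and equals 1 on $H\mathcal E$.

*The report.* Let $\Omega=4\omega\sqrt\Lambda$. Draw $4s$ independent hash functions $h_j(x)=\lfloor(a_j\cdot x+b_j)/\Omega\rfloor$, with $a_j$ standard Gaussian and $b_j$ uniform on $[0,\Omega)$. The user applies GRR with $e^\gamma=Q^{2s}+1$ to $Hh(x)\in\mathbb F_Q^{2s}$. This is $O(s)$-LDP. The result $z$ is the true value with probability $1/2$ and is uniform otherwise.

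The score is $2\Gamma(z-Hh(q))$. Its mean is $w=\mathbb E\,\Gamma(H\Delta)$, where $\Delta=h(x)-h(q)$. The $\Delta_j$ are independent copies of $\lfloor U+\sigma G\rfloor$, where $U$ is uniform on $[0,1)$, $G$ is an independent standard Gaussian, and $\sigma=d(x,q)/\Omega$.

*Near inputs.* If $d(x,q)\le\omega$, then $\Pr[\Delta_j\notin\{0,\pm1\}]\le\Pr[|\sigma G|>1]\le e^{-8\Lambda}$. Hence $\Pr[\Delta\notin\mathcal E]\le(16e^{-8\Lambda})^s\le\beta/2$, and $|w-1|\le\beta$.

*Far inputs.* Let $d(x,q)\ge\omega'=4Q\Lambda\omega$, so that $\sigma^2\ge Q^2\Lambda$. For a nonzero $l\in\mathbb F_Q$, the function $u\mapsto e^{2\pi il\lfloor u\rfloor/Q}$ has period $Q$, mean zero, and Fourier coefficients of modulus at most 1. Averaging it against the Gaussian gives

$$\big|\mathbb E\,e^{2\pi il\Delta_j/Q}\big|\le2\sum_{f\ge1}e^{-2\pi^2f^2\Lambda}\le3e^{-19\Lambda}.$$

Expand $\Gamma$ in the characters of $\mathbb F_Q^{2s}$. The trivial character has coefficient zero, and the others have coefficients of modulus at most 1. By the choice of $H$, each nontrivial character of $H\Delta$ involves more than $s$ of the $\Delta_j$. Therefore $|w|\le Q^{2s}(3e^{-19\Lambda})^s\le e^{-s\Lambda}\le\beta$.

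*Manhattan distance.* Replace $a_j\cdot x$ by $\sum_iB_{ij}(x_i)$, where the $B_{ij}$ are independent two-sided Brownian motions. The difference between $x$ and $q$ is then Gaussian with variance $d(x,q)$. The argument above applies to $\sqrt d$ and $\sqrt\omega$, and gives $\omega'=(4Q\Lambda)^2\omega$. $\square$

### B.8 PROOF OF THEOREM 4

*Proof.* Take $\mathcal M$ and $g_q$ from Lemma 3. Each user sends two reports, with all randomness independent across reports and users:

1. The report of Lemma 4, with $\beta=n^{-1/2}$ and $s=\lceil(\rho\ln^\kappa n)^{1/(\kappa+1)}\rceil$.
2. The report of Algorithm 1 for $\mathcal M$, at radius $r=\mu\omega'+\delta$.

Since $\mu\omega'=O(\rho+\rho(\ln n/s)^\kappa)=O(\rho+s)$, the total budget is $O(s+\rho+\delta)$, as claimed.

At query $q$, let $T=g_q(Y)/a$ if Algorithm 2 returns $Y$, and $T=0$ if it fails. By Lemmas 2 and 3, $\mathbb E\,T^2=O(n\alpha'^2)$ for every $x$. If $d(x,q)\le\omega'$, Theorem 1 also gives $|\mathbb E\,T-k(x,q)|\le2\alpha'$.

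The server multiplies $T$ by the score of the first report, and averages over the users. The variance of the average is $O(\alpha'^2)$. One user's bias is $|w\,\mathbb E\,T-k(x,q)|$, which we bound in three cases.

- If $d(x,q)\le\omega$, it is at most $2\alpha'+\beta$.
- If $\omega<d(x,q)\le\omega'$, it is at most $2\alpha'+2n^{-1/2}$, since $k(x,q)\le n^{-1/2}$ and $|w|\le1$.
- If $d(x,q)>\omega'$, it is at most $\beta(\mathbb E\,T^2)^{1/2}+n^{-1/2}$.

Each bound is $O(\alpha')$, so the error is $O(\alpha+n^{-1/2})$. $\square$

### B.9 PROOF OF THEOREM 5

*Proof.* Let $f_z(x)$ be the density of the simulating mechanism at output $z$. Let $D_q(y\mid z)$ be the probability that the decoder at $q$ returns $y$. Then

$$\int f_z(x)D_q(y\mid z)\,dz=a\,p_x(y)\qquad\text{whenever }d_H(x,q)\le t.$$

Any two adjacent vertices in this ball can be ordered so that $p_x(y)=e^\gamma p_{x'}(y)$, while privacy gives $f_z(x)\le e^\gamma f_z(x')$. Equality must then hold for almost every $z$ with $D_q(y\mid z)>0$. For such $z$, the function $f_z$ is proportional to $x\mapsto p_x(y)$ on the ball.

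Let $\theta=1/(1+e^\gamma)$. Call $q$ *regular* for $z$ if this proportionality holds for some $y$ with $|d_H(q,y)-\theta m|\le m^{2/3}$. Taking $x=q$ and using Chebyshev's inequality gives

$$\int f_z(q)\,\mathbf 1[q\text{ is regular for }z]\,dz\ge a-o(1).$$

Sum this over $q$, and note that $\int\sum_xf_z(x)\,dz=2^m$. It thus suffices to bound, for each fixed $z$, the fraction of the mass of $f=f_z$ that lies on regular vertices.

Call $\ln f(x)$ the *level* of $x$. Let $M_v$ be the mass of $f$ at level $v$, and let $M_v^{\rm reg}$ be its part on regular vertices. Every vertex within distance $t-1$ of a regular one has $(\theta+o(1))m$ neighbors whose level is higher by $\gamma$. Its other $(1-\theta+o(1))m$ neighbors are lower by $\gamma$.

Start from the regular vertices at level $v$, and repeatedly pass to the set of all higher neighbors. Counting edges shows that each of the first $t-1$ steps multiplies the size of the set by at least $\theta/(1-\theta)-o(1)=e^{-\gamma}-o(1)$. Passing to lower neighbors multiplies it by at least $e^\gamma-o(1)$. Hence, uniformly in $z$,

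$$M_{v+j\gamma}\ge(1-o(1))M_v^{\rm reg}\qquad\text{for }|j|\le t-1.\tag{8}$$

The ball around a regular vertex at level $v$ contains the levels $v\pm r$, and all levels lie in an interval of length $\varepsilon$. Each coset of $\gamma\mathbb Z$ therefore contains at most $J=(\varepsilon-2r)/\gamma+1$ levels of regular vertices.

Fix a coset and a threshold $c>0$, and suppose that $l\ge1$ of its levels have $M_v^{\rm reg}>c$. By Eq. 8, at least $l+2t-2\ge l(J+2t-2)/J$ of its levels have $M_v>(1-o(1))c$. Integrating over $c$ and summing over the cosets bounds the regular fraction by

$$\frac J{J+2t-2}+o(1)=\frac{\varepsilon-2r+\gamma}{\varepsilon-\gamma}+o(1).\qquad\square$$

### B.10 PROOF OF THEOREM 6

*Proof of (a).* Let $\theta=e^{-\mu/2}$ and $b=(1-\theta)/(1+\theta)=\tanh(\mu/4)$. The user reports $(Y,C)\in\{0,1\}^m\times\mathbb Z$ with probability proportional to

$$\theta^{\,d_H(x,Y)+|C-d_H(x,Y)|}.$$

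Thus $Y$ is bitwise randomized response, and $C$ is the number of flipped bits plus independent two-sided geometric noise. The normalizer does not depend on $x$, and changing one bit of $x$ changes the exponent by at most 2. The report is therefore $\mu d_H$-mLDP.

The server computes $U=d_H(q,Y)-C$. The coordinates where $x$ and $q$ agree cancel. Each other coordinate contributes $+1$ with probability $1/(1+\theta)$, and $-1$ otherwise. Hence

$$\mathbb E\,e^{i\varphi U}=\zeta(\varphi)^{d_H(x,q)}\psi(\varphi),\qquad\zeta(\varphi)=\cos\varphi+ib\sin\varphi,\qquad\psi(\varphi)=\frac{(1-\theta)^2}{1-2\theta\cos\varphi+\theta^2}.$$

Define

$$g(u)=\operatorname{Re}\ \frac1{2\pi i}\int_0^{2\pi}\frac{e^{i\varphi u}}{\psi(\varphi)}\sum_{j=0}^t\frac{\zeta'(\varphi)}{\zeta(\varphi)^{j+1}}\,d\varphi.$$

The curve $\zeta$ is an ellipse that winds once around the origin. By Cauchy's formula,

$$\mathbb E\,g(U)=\sum_{j=0}^t\frac1{2\pi i}\oint z^{d_H(x,q)-j-1}\,dz=\mathbf 1[d_H(x,q)\le t].$$

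Since $|\zeta|\ge b$, $|\zeta'|\le1$ and $\psi\ge b^2$, we have $|g|\le(t+1)b^{-t-3}$. Averaging $g(U)$ over the users proves (a). $\square$

*Proof of (b).* Choose $N'\in\{N,N+1\}$ with the same parity as $t$, so that $3^{N'}\le\sqrt n$. Let $T_{N'}$ be the Chebyshev polynomial of the first kind, and write

$$F(z)=(1-z)T_{N'}(z)=\sum_jc_jz^j.$$

Then $\sum_jc_j=0$, and $|F|\le2$ on $[-1,1]$. The three-term recurrence gives $\sum_j|c_j|\le2\cdot3^{N'}\le2\sqrt n$. The sum $\sum_{j\le t}c_j$ is the coefficient of $z^t$ in $T_{N'}$, so

$$\Big|\sum_{j\le t}c_j\Big|=2^{t-1}\frac{2N'}{N'+t}\binom{(N'+t)/2}t\ge\frac12\Big(\frac Nt\Big)^t.\tag{9}$$

Let $\sigma=1/(4\sqrt{ne^\varepsilon})$. Let $\nu_j^q$ be the law of $j$ steps of simple random walk on the cube, started at $q$. Define

$$P_\pm^q=\sigma\sum_j(c_j)_\pm\,\nu_j^q+\Big(1-\frac\sigma2\sum_j|c_j|\Big)\nu_0^q,$$

where $(c)_\pm=\max\{\pm c,0\}$. Both are probability distributions. As $m\to\infty$, the law $\nu_j^q$ concentrates at distance exactly $j$ from $q$. By Eq. 9, for large $m$ their kernel means at $q$ differ by at least $\sigma(N/t)^t/4$.

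Let $f_z(x)$ be the density of the pooled mechanism of an $\varepsilon$-LDP protocol. Let $A$ be the transition matrix of the walk. It is symmetric with spectrum in $[-1,1]$, so $\|F(A)\|\le2$. The output densities under $P_+^q$ and $P_-^q$ differ by $\sigma(F(A)f_z)(q)$. For uniform $q$,

$$\mathbb E_q\,\chi^2(P_+^q,P_-^q)\le\sigma^2\int\frac{\mathbb E_q(F(A)f_z)(q)^2}{\min_xf_z(x)}\,dz\le4\sigma^2\int\frac{\mathbb E_qf_z(q)^2}{\min_xf_z(x)}\,dz\le4\sigma^2e^\varepsilon=\frac1{4n}.$$

Some $q$ therefore satisfies the hypothesis of Proposition 2. If $\alpha$ is the error of the protocol, then

$$3\Big(\alpha+\frac1{2\sqrt n}\Big)\ge\frac\sigma4\Big(\frac Nt\Big)^t,$$

which is (b). $\square$

### B.11 PROOF OF COROLLARY 2

*Proof.* For large $n$, we have $t\le N$ and $\mu\le1$, so $\coth(\mu/4)\le1+4/\mu\le5t/\rho$. By Theorem 6(a), we may take

$$\alpha=\frac{(t+1)(5t/\rho)^{t+3}}{\sqrt n}.$$

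Since $t=O(\sqrt{\log n})$, this lies between $n^{-1/2}$ and $n^{-1/2+o(1)}$.

The choice of $t$ gives $\rho N/(5t^2)\ge3.2>e$. By Theorem 6(b) with $\varepsilon=t$, the ratio of the LDP error to $\alpha$ is at least

$$\frac{3.2^t\,e^{-t/2}}{48(t+1)(5t/\rho)^3}-\frac12,$$

which exceeds $e^{t/2}$ for large $n$. The cube is a subset of $\mathbb R^m$ on which $d_H$ is the Manhattan distance. This is therefore an instance of Theorem 4 with $\omega=t$, $\delta=0$ and $\mu\omega=\rho$. $\square$
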